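# A short proof of the precision matrix error bound under nuclear norm plus $l_1$ norm penalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Farnè and Montanari (2023), which bounds the spectral error of the inverse of the ALgebraic Covariance Estimator (ALCE). The known argument first recovers the latent rank and the residual sparsity pattern. Ours needs only a rank-one perturbation of the minimizer and a moment bound for the standardized sample covariance matrix. It uses no identifiability or minimum signal condition, removes the factor $\sqrt{\log p}$ from the rate, and is uniform in the sparsity threshold. We also make the limit in the theorem precise, since the probability cannot tend to one when both the dimension and the constant are held fixed.

**KEYWORDS:** factor model, high dimension, nuclear norm, precision matrix, spectral norm

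## 1 | INTRODUCTION

Least squares regression on $p$ predictors requires the inverse of their sample covariance matrix $\hat\Sigma_X$, and that inverse is unstable unless the sample size $n$ is much larger than $p$. RIDGE (Hoerl & Kennard, 1970) and LASSO (Tibshirani, 1996) respond by penalizing the coefficients. When the predictors follow an approximate factor model, as in Fan et al. (2013), one can regularize the covariance matrix instead. Farnè and Montanari (2023) do so with ALCE, a low rank plus sparse fit $\hat\Sigma_A$ to $\hat\Sigma_X$. Their regression estimator rests on their Theorem 1, according to which the event

$$\frac{1}{p^{\alpha+\delta}}\|\hat\Sigma_A^{-1}-\Sigma_X^{-1}\|_2\le\zeta_A\sqrt{\frac{\log p}{n}} \tag{1}$$

has probability approaching one, for all $p$, as $n\to\infty$. Here $\Sigma_X$ is the true covariance matrix, $\alpha$ measures factor strength and $\delta$ measures residual sparsity.

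The known route to such bounds is that of Luo (2011, Theorem 1 and Corollaries 2–3), extended to growing latent eigenvalues by Farnè and Montanari (2020). It builds on the geometry of Chandrasekaran et al. (2011, 2012). One controls the transversality of two tangent spaces, solves three auxiliary problems, and uses a fixed point argument to recover the rank and the sparsity pattern (see the account in Farnè & Montanari, 2021, Section 5). The errors of the two components are then added, and the sum is inverted.

In this paper we show that (1) can be proved without separating the components. Whatever the sparse component is, optimality of the low rank component keeps $\hat\Sigma_A$ within the eigenvalue threshold of $\hat\Sigma_X$, and that threshold already has the required order. What remains is the sampling error of $\hat\Sigma_X$, which we bound directly after standardizing the data.

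Both ingredients have precedents. The first is a familiar property of singular value thresholding (Cai et al., 2010), used for spectral bounds in low rank problems by Koltchinskii et al. (2011) and Lounici (2014). The second combines the exchangeable pair method and mean value trace inequality of Mackey et al. (2014) with the self-bounding idea of Rudelson (1999). Our contribution is to observe that they replace the whole recovery theory in the proof of (1). We prove both from scratch.

Section 2 sets out the model, and Section 3 states the result. Section 4 explains how the limit in (1) has to be read, and Section 5 concludes. The complete proof is in Section S1. Section S2 verifies two counterexamples, on which the proof does not depend.

### 1.1 | Notation

For a $p\times p$ matrix $\mathbf A$ we use the following norms:

1. Element-wise: $\|\mathbf A\|_1=\sum_{i,j}|\mathbf A_{ij}|$, $\|\mathbf A\|_F=(\sum_{i,j}\mathbf A_{ij}^2)^{1/2}$ and $\|\mathbf A\|_\infty=\max_{i,j}|\mathbf A_{ij}|$.
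2. Spectral: $\|\mathbf A\|_2$, the largest singular value.
3. Nuclear: $\|\mathbf A\|_*$, the sum of the singular values.

For symmetric matrices, $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues and $\preceq$ is the semidefinite order. Vectors carry the Euclidean norm $\|\cdot\|$. Throughout, $p\ge2$. Constants $C$ may change from line to line. They depend only on their subscripts and on the constants in Section 2, never on $p$ or $n$.

## 2 | THEORETICAL FRAMEWORK

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of $\mathbf x=\mathbf{Bf}+\epsilon$. The factors $\mathbf f\in\mathbb R^r$ and the residuals $\epsilon\in\mathbb R^p$ are centered and mutually uncorrelated, with covariance matrices $\mathbf I_r$ and $\mathbf S^*$. Thus $\Sigma_X=\mathbf L^*+\mathbf S^*$, where $\mathbf L^*=\mathbf{BB}'$. Put $\hat\Sigma_X=n^{-1}\sum_i\mathbf x_i\mathbf x_i'$.

Given thresholds $\psi,\rho>0$, ALCE is $\hat\Sigma_A(\psi,\rho)=\hat{\mathbf L}+\hat{\mathbf S}$, where

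$$(\hat{\mathbf L},\hat{\mathbf S})\in\arg\min_{\mathbf L,\mathbf S\in\mathbb R^{p\times p}}\ \tfrac12\|\hat\Sigma_X-\mathbf L-\mathbf S\|_F^2+\psi\|\mathbf L\|_*+\rho\|\mathbf S\|_1. \tag{2}$$

The sum $\hat\Sigma_A$ is unique, because the objective is convex and the loss is strictly convex in $\mathbf L+\mathbf S$. It is symmetric, because the objective is invariant under transposition. Variants of (2), including the unsquared loss, are treated at the end of Section 3.

The hypotheses of the original theorem are those of Farnè and Montanari (2020), as specified in Section 2 of Farnè and Montanari (2023). We quote the former paper from its arXiv version, and we have not consulted the online supplement of the latter. We need only the following part of those hypotheses.

**Assumption 1.** $\lambda_p(\Sigma_X)\ge\lambda$ for a constant $\lambda>0$.

**Assumption 2.** $\alpha\in(\frac12,1]$, $\delta\in[0,\frac12]$, $\|\mathbf L^*\|_2\le Cp^\alpha$ and $1\le r\le C\log p$.

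**Assumption 3.** For all integers $k\ge1$ and all $j$, $(\mathbb E f_j^{2k})^{1/k}\le C_k$ and $(\mathbb E\epsilon_j^{2k})^{1/k}\le C_kp^\delta$.

Assumption 1 is written $\lambda_p(\Sigma_X)=O(1)$ in the original theorem. It also follows from the lower bound on $\lambda_p(\mathbf S^*)$ in the 2020 paper. Assumption 3 follows from sub-Gaussian or exponential-type tails of the individual coordinates, however those coordinates depend on each other.

The prescribed eigenvalue threshold involves the incoherence $\xi$, which is the maximum of $\|\mathbf N\|_\infty/\|\mathbf N\|_2$ over the tangent space at $\mathbf L^*$ to the matrices of rank $r$. Farnè and Montanari (2020) assume $\xi=\sqrt r/(k_Lp^\delta)$ for a constant $k_L>0$, and take $\psi$ equal to

$$\psi_0=\frac{p^\alpha}{\xi\sqrt n}=\frac{k_L\,p^{\alpha+\delta}}{\sqrt{rn}}. \tag{3}$$

We use only the last expression.

Their remaining conditions play no part in our proof. With $\mu$ the maximum of $\|\mathbf N\|_2/\|\mathbf N\|_\infty$ over matrices supported within the support of $\mathbf S^*$, these include

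$$\xi\mu\le\frac1{54},\qquad 9\xi\le\frac\rho\psi\le\frac1{6\mu},\qquad\lambda_r(\mathbf L^*)>\frac{c_2\psi}{\xi^2},\qquad\min_{\mathbf S^*_{ij}\ne0}|\mathbf S^*_{ij}|>\frac{c_3\psi}{\mu}, \tag{4}$$

for suitable constants $c_2,c_3$. They also require latent eigenvalues of order $p^\alpha$ and $O(p^\delta)$ nonzeros per row of $\mathbf S^*$.

## 3 | ESTIMATION FRAMEWORK

We prove (1) in a stronger, finite sample form.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $b>0$ and $t\ge1$, and let $n$ be large enough that $4t\psi_0\le\lambda$. Then, with probability at least $1-C_b(tp)^{-b}$, simultaneously for all $\psi\in(0,t\psi_0]$ and all $\rho>0$, the matrix $\hat\Sigma_A(\psi,\rho)$ is positive definite and*

$$\|\hat\Sigma_A^{-1}(\psi,\rho)-\Sigma_X^{-1}\|_2\le\frac{4t\psi_0}{\lambda^2}\le\frac{4k_L}{\lambda^2}\,\frac{t\,p^{\alpha+\delta}}{\sqrt n}. \tag{5}$$

*In particular, take $\psi=\psi_0$ and $\zeta_A=5k_L/\lambda^2$. For every $p\ge2$ and every $n$ with $4\psi_0\le\lambda$, the event (1) has probability at least $1-C_bp^{-b}$.*

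For each $p$, the sample size condition is automatically met as $n\to\infty$. The probability has the same form as in Farnè and Montanari (2020), now with an arbitrary exponent. Since (5) is simultaneous, it also covers thresholds chosen by validation within the stated range.

Theorem 1 follows from two lemmas, and all three statements are proved in Section S1. The first lemma is deterministic.

**Lemma 1.** *For all $\psi,\rho>0$, $\|\hat\Sigma_X-\hat\Sigma_A(\psi,\rho)\|_2\le\psi$.*

The second concerns the standardized sampling error $\mathbf W=\Sigma_X^{-1/2}\hat\Sigma_X\Sigma_X^{-1/2}-\mathbf I_p$.

**Lemma 2.** *Suppose that Assumptions 1–3 hold, and put $M=p^{\alpha+\delta+1/2}$. For every even $q\ge4$ and every $\eta\in(0,1]$,*

$$\mathcal P(\|\mathbf W\|_2>\eta)\le C_q\,p\left(\frac{M}{n\eta^2}\right)^{q/2}.$$

Standardizing matters when the factors are weak. For Gaussian data, $\mathbb E\|\hat\Sigma_X-\Sigma_X\|_2$ is at least of order $(\|\Sigma_X\|_2\operatorname{tr}\Sigma_X/n)^{1/2}$ (Koltchinskii & Lounici, 2017). With latent eigenvalues of order $p^\alpha$, this is at least of order $p^{(1+\alpha)/2}/\sqrt n$, which exceeds the target rate if $\alpha+2\delta<1$.

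**Remark (other conventions).**

1. Farnè and Montanari (2023) display the loss as $\|\hat\Sigma_X-\mathbf L-\mathbf S\|_F$, without the square of the 2020 definition. For that loss, adding the residual $\mathbf R=\hat\Sigma_X-\hat\Sigma_A$ to $\hat{\mathbf L}$ changes the objective by at most $\psi\|\mathbf R\|_*-\|\mathbf R\|_F\le(\psi\sqrt p-1)\|\mathbf R\|_F$. Hence $\mathbf R=\mathbf 0$ if $\psi\sqrt p<1$. Theorem 1 therefore holds for that loss too once $t\psi_0\sqrt p<1$, which is again automatic for each $p$ as $n\to\infty$.

2. The proof of Lemma 1 never moves $\hat{\mathbf S}$, so the diagonal of $\mathbf S$ may be left unpenalized. As in problem (20) of the 2023 paper, we minimize over all of $\mathbb R^{p\times p}$. The 2020 paper adds definiteness constraints. These give the same $\hat\Sigma_A$ whenever a solution of (2) satisfies them, and we make no further claim about that variant.

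3. Centering at the sample mean replaces $\mathbf W$ by $\mathbf W-\bar{\mathbf z}\bar{\mathbf z}'$, where $\mathbf z_i=\Sigma_X^{-1/2}\mathbf x_i$. The proof of Lemma 2 applies equally to the vectors $(1,\mathbf z_i')'$, whose error matrix contains $\mathbf W$ and $\bar{\mathbf z}$ as blocks. Using it at level $\eta/2$ shows that only $C_q$ changes.

## 4 | SCOPE OF THE RESULT

### 4.1 | The limit in probability

By Theorem 1, the probability of (1) tends to one along every sequence with $p\to\infty$ and $4\psi_0\le\lambda$. For fixed $p$, it tends to one if $\zeta_A$ grows with $n$, however slowly. For instance, $t=\sqrt{\log n}$ gives (1) with $\log n$ in place of $\log p$. With both $p$ and $\zeta_A$ fixed, the limit printed in the original theorem is false.

**Proposition 1.** *Let $\mathbf x$ be Gaussian with $\Sigma_X$ positive definite, and let $\psi=\psi_0$. For fixed $p$ and $\zeta_A$, the upper limit as $n\to\infty$ of the probability of (1) is less than one.*

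### 4.2 | The sample size

If $p$ and $n$ grow together, $4\psi_0\le\lambda$ is a real restriction, and it forces $n>p$ for large $p$. The known route has the same restriction up to a constant. It requires $\lambda_p(\Sigma_X)$ to be at least twice a covariance error bound whose order is at least $\psi$ (Luo, 2011, Corollary 3; Farnè & Montanari, 2020, Equations 21–24). A condition of this kind cannot be dropped.

**Proposition 2.** *There are Gaussian models with $r=1$, $\alpha=1$, $\delta=\frac12$, $p\to\infty$ and $n\asymp p^3$ with the following properties. The conditions of Section 2 hold, including (4), with $k_L\in[\frac12,1]$, and $\psi=\psi_0$ stays bounded. Yet the probability of (1) tends to zero for every $\zeta_A$.*

Both propositions are proved in Section S2.

## 5 | CONCLUSIONS

We have derived the error bound for the inverse of ALCE from one optimality inequality and one moment estimate. Rank-sparsity incoherence and minimum signal conditions serve to recover $\mathbf L^*$ and $\mathbf S^*$ separately, and they are not needed to invert the estimate of their sum.

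The proof also shows that ALCE inherits the rate (1) from the sample covariance matrix. Explaining the advantage of ALCE seen in simulations with $p\ge n$ will therefore require a bound of a different kind.

## SUPPORTING INFORMATION

### S1 | Proof of the main result

Write $\kappa=\alpha-\frac12\in(0,\frac12]$, so that $M=p^{1+\delta+\kappa}\le p^2$.

**Proof of Lemma 1.** Let $\mathbf R=\hat\Sigma_X-\hat\Sigma_A$, and choose unit vectors with $\mathbf u'\mathbf{Rv}=\|\mathbf R\|_2$. For $h>0$, replacing $\hat{\mathbf L}$ by $\hat{\mathbf L}+h\mathbf{uv}'$ changes the objective in (2) by at most $-h\|\mathbf R\|_2+h^2/2+h\psi$. By optimality, this is nonnegative. Divide by $h$ and let $h\downarrow0$. ∎

**Proof of Lemma 2.** We may assume $n\ge M$, since otherwise the bound is trivial. Put $\mathbf z_i=\Sigma_X^{-1/2}\mathbf x_i$ and $\mathbf H_i=\mathbf z_i\mathbf z_i'$, where the index $0$ denotes one further independent observation. Then $\mathbb E\mathbf H_i=\mathbf I_p$ and $n^{-1}\sum_{i=1}^n\mathbf H_i=\mathbf I_p+\mathbf W$.

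*Step 1: one observation.* We have $\lambda\|\mathbf z_i\|^2\le\|\mathbf x_i\|^2$ and $\|\mathbf x\|^2\le2\|\mathbf L^*\|_2\sum_jf_j^2+2\sum_j\epsilon_j^2$. Minkowski's inequality thus gives $(\mathbb E\|\mathbf z_i\|^{2k})^{1/k}\le C_kp^{1+\delta}\log p$. Set $\tau_i=\|\mathbf z_i\|^4\,\mathbb 1(\|\mathbf z_i\|^2>M)$. Then

$$\mathbf H_i^2=\|\mathbf z_i\|^2\mathbf H_i\preceq M\mathbf H_i+\tau_i\mathbf I_p. \tag{6}$$

Fixing an integer $k>2q/\kappa$, we also have

$$\mathbb E\tau_i^{q/2}\le M^{q-k}\,\mathbb E\|\mathbf z_i\|^{2k}\le p^{2q}(C_kp^{-\kappa}\log p)^k\le C_q. \tag{7}$$

*Step 2: a trace inequality.* For symmetric $\mathbf A$ and $\mathbf D$,

$$\operatorname{tr}\big[(\mathbf A-\mathbf D)(\mathbf A^{q-1}-\mathbf D^{q-1})\big]\le\tfrac q2\operatorname{tr}\big[(\mathbf A-\mathbf D)^2(\mathbf A^{q-2}+\mathbf D^{q-2})\big]. \tag{8}$$

For scalars, this follows from $a^{q-1}-d^{q-1}=(q-1)\int_d^as^{q-2}\,\mathrm ds$ and the convexity of $s^{q-2}$. For matrices with orthonormal eigenpairs $(a_l,\mathbf u_l)$ and $(d_m,\mathbf v_m)$, expand both sides. By cyclicity, every term has the form $\operatorname{tr}(\mathbf A^i\mathbf D^j)=\sum_{l,m}a_l^id_m^j(\mathbf u_l'\mathbf v_m)^2$. So (8) is a nonnegative combination of its scalar cases.

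*Step 3: exchanging one observation.* Let $\mathbf W_i=\mathbf W-(\mathbf H_i-\mathbf H_0)/n$. Averaging $\sum_{i=1}^n(\mathbf W-\mathbf W_i)$ over $\mathbf z_0$ gives $\mathbf W$, and exchanging $\mathbf z_i$ with $\mathbf z_0$ exchanges $\mathbf W$ with $\mathbf W_i$. Therefore

$$\begin{aligned}
\mathbb E\operatorname{tr}\mathbf W^q&=\frac12\sum_{i=1}^n\mathbb E\operatorname{tr}\big[(\mathbf W-\mathbf W_i)(\mathbf W^{q-1}-\mathbf W_i^{q-1})\big]\\
&\le\frac q{2n^2}\sum_{i=1}^n\mathbb E\operatorname{tr}\big[(\mathbf H_i-\mathbf H_0)^2\mathbf W^{q-2}\big]\\
&\le\frac qn\,\mathbb E\big[M\operatorname{tr}\mathbf W^{q-1}+(2M+\tau_0+\tau_1)\operatorname{tr}\mathbf W^{q-2}\big].
\end{aligned}$$

The second line uses (8) and the same exchange. The third uses $\mathbf W^{q-2}\succeq\mathbf 0$ and $(\mathbf H_i-\mathbf H_0)^2\preceq2\mathbf H_i^2+2\mathbf H_0^2$, followed by (6) and the symmetry among the indices $1,\dots,n$.

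Let $w=(p^{-1}\mathbb E\operatorname{tr}\mathbf W^q)^{1/q}<\infty$. This is the $L^q$ norm of a uniformly chosen eigenvalue of $\mathbf W$. Hölder's inequality and (7) turn the last display into

$$w^q\le C_q\frac Mn\,(w^{q-1}+w^{q-2}).$$

Hence $w^2\le C_q(M/n)(w+1)$, and $M\le n$ gives $w\le C_q\sqrt{M/n}$. Since $\|\mathbf W\|_2^q\le\operatorname{tr}\mathbf W^q$, Markov's inequality gives $\mathcal P(\|\mathbf W\|_2>\eta)\le pw^q/\eta^q$, as required. ∎

**Proof of Theorem 1.** Put $\eta=t\psi_0/\lambda\le\frac14$. By (3) and $r\le C\log p$,

$$\frac M{n\eta^2}=\frac{\lambda^2r\,p^{-\kappa-\delta}}{k_L^2t^2}\le Cp^{-\kappa/2}t^{-2}.$$

Lemma 2 with an even $q\ge4(b+1)/\kappa$ shows that $\|\mathbf W\|_2\le\eta$ with probability at least $1-C_b(tp)^{-b}$. This event does not involve $(\psi,\rho)$. On it, Lemma 1 shows that $\Delta=\Sigma_X^{-1/2}\hat\Sigma_A\Sigma_X^{-1/2}-\mathbf I_p$ satisfies

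$$\|\Delta\|_2\le\|\mathbf W\|_2+\psi/\lambda\le2\eta\le\tfrac12.$$

So $\hat\Sigma_A$ is positive definite, and

$$\|\hat\Sigma_A^{-1}-\Sigma_X^{-1}\|_2=\big\|\Sigma_X^{-1/2}\big[(\mathbf I_p+\Delta)^{-1}-\mathbf I_p\big]\Sigma_X^{-1/2}\big\|_2\le\frac{2\|\Delta\|_2}\lambda\le\frac{4t\psi_0}{\lambda^2}.$$

This is (5). For the last assertion, take $t=1$ and note that $4\le5\sqrt{\log p}$. ∎

### S2 | Proofs for Section 4

**Proof of Proposition 1.** Inversion is Lipschitz near $\Sigma_X^{-1}$. So for large $n$, (1) implies $\sqrt n\|\hat\Sigma_A-\Sigma_X\|_2\le K$, with $K$ independent of $n$. By Lemma 1 and (3), it then implies $\sqrt n|(\hat\Sigma_X-\Sigma_X)_{11}|\le K+k_Lp^{\alpha+\delta}$. By the central limit theorem, $\sqrt n(\hat\Sigma_X-\Sigma_X)_{11}$ has a nondegenerate normal limit. The probability of the last event therefore tends to a number below one. ∎

**Proof of Proposition 2.**

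*The model.* Let $m\to\infty$ through multiples of $4$, put $p=(200m)^2$, and split the coordinates into consecutive blocks of size $m$. Let $\mathbf g\in\mathbb R^m$ consist of $m/2$ ones followed by $m/2$ twos, and let $u_j=(-1)^j/\sqrt p$. For a large constant $K$, take Gaussian $\mathbf f$ and $\epsilon$ with

$$\mathbf L^*=Kp\,\mathbf{uu}',\qquad\mathbf S^*=\mathbf I_p+\operatorname{blockdiag}(\mathbf{gg}',\dots,\mathbf{gg}').$$

Assumptions 1–3 hold with $\lambda=1$. Each row of $\mathbf S^*$ has $m$ nonzeros, and $\mu=m$. With $\mathbf P=\mathbf{uu}'$, every tangent matrix at $\mathbf L^*$ satisfies $\mathbf N=\mathbf{PN}+(\mathbf I_p-\mathbf P)\mathbf{NP}$, so $\xi\le2/\sqrt p$. The tangent matrix $\mathbf{ue}_1'$ gives $\xi\ge1/\sqrt p$.

Put $\mathbf v=(\mathbf I_m+\mathbf{gg}')^{-1}\mathbf 1$ and

$$\rho=\frac1{\mathbf 1'\mathbf v}=\frac{10m+4}{m(m+4)}.$$

Let $n$ be the largest integer for which $\psi=p/(\xi\sqrt n)\ge6m\rho$. Then $\psi\to60$, $n\asymp p^3$ and $\rho/\psi\sim1/(6m)$. Conditions (4) hold for large $K$ and $m$.

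*The noiseless fit is singular.* Let $\mathbf J$ and $\mathbf Q$ be the block diagonal parts of the all-ones matrix and of $\mathbf P$, respectively. Put $c=\psi p/(p-m)$ and

$$\mathbf L_0=(Kp-c)\mathbf P,\qquad\mathbf S_0=\mathbf S^*-\rho\mathbf J+c\mathbf Q,\qquad\mathbf R_0=\Sigma_X-\mathbf L_0-\mathbf S_0=\rho\mathbf J+c(\mathbf P-\mathbf Q).$$

For large $m$, the following two facts hold.

- We have $\mathbf R_0\mathbf u=\psi\mathbf u$, and the other eigenvalues of $\mathbf R_0$ are $m\rho$, $-cm/p$ and $0$, all smaller than $\psi$ in modulus. Thus $\mathbf R_0$ is a subgradient of $\psi\|\cdot\|_*$ at $\mathbf L_0$.
- Inside the blocks, the entries of $\mathbf S_0$ are positive and those of $\mathbf R_0$ equal $\rho$. Outside, $\mathbf S_0$ vanishes and the entries of $\mathbf R_0$ have modulus $c/p\le\rho$. Thus $\mathbf R_0$ is a subgradient of $\rho\|\cdot\|_1$ at $\mathbf S_0$.

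Hence $(\mathbf L_0,\mathbf S_0)$ solves (2) with $\Sigma_X$ in place of $\hat\Sigma_X$. Write $\Sigma_0=\mathbf L_0+\mathbf S_0$, and extend $\mathbf v$, $\mathbf 1$ and $\mathbf g$ by zeros outside the first block. Since $\mathbf v$ is a combination of $\mathbf 1$ and $\mathbf g$, we have $\mathbf{Pv}=\mathbf{Qv}=\mathbf 0$. It follows that $\Sigma_0\mathbf v=\mathbf 1-\rho(\mathbf 1'\mathbf v)\mathbf 1=\mathbf 0$.

*The sample fit is nearly singular.* The residual $\mathbf R=\hat\Sigma_X-\hat\Sigma_A$ is likewise a subgradient of the two penalties at $\hat{\mathbf L}$ and $\hat{\mathbf S}$. Monotonicity of subgradients gives $\operatorname{tr}[(\mathbf R-\mathbf R_0)(\hat\Sigma_A-\Sigma_0)]\ge0$, and so $\|\hat\Sigma_A-\Sigma_0\|_F\le\|\hat\Sigma_X-\Sigma_X\|_F$. Moreover,

$$\mathbb E\|\hat\Sigma_X-\Sigma_X\|_F^2\le\mathbb E\|\mathbf x\|^4/n=O(1/p).$$

The smallest singular value of $\hat\Sigma_A$ is therefore $O_P(p^{-1/2})$. The event (1) would force $\|\hat\Sigma_A^{-1}\|_2=O(\sqrt{\log p})$, so its probability tends to zero. ∎
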